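# Dimension Reduction for Delay-Optimal Scheduling with Harvested and Grid Energy over Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of mean buffer delay under an average grid power constraint. The transmitter has a finite battery, an unlimited buffer, circuit power and finite-state Markov inputs. Zhang, Chen, Han and Cao removed the battery allocation from the action when the Lagrange multiplier is large. We show that this reduction holds for every multiplier, and we then reduce the state as well. First, the optimal stationary backlog has an explicit bound that is linear in the multiplier and independent of the battery capacity. For strictly feasible budgets and quantized energies, the problem is therefore a finite linear program. Second, outside a layer of bounded width below full charge, every optimal rate is exactly optimal for a problem with no battery. This holds at each positive price at which all optimal battery-free policies consume more than the mean harvest, and under nondegeneracy conditions when only some do. Third, we find the exact exponent with which the optimal delay approaches its large-battery limit. This last result concerns positive budgets, outside a discrete set, that are strictly feasible and binding in the limit. It also needs a recurrence condition, which is automatic for i.i.d. inputs or zero circuit power.

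**Index Terms.** Energy harvesting, cross-layer design, constrained Markov decision process, dimension reduction, battery sizing.

## I. Introduction

A transmitter that harvests energy can use the power grid to keep its delay small. Its scheduler must then manage two coupled queues, one of packets and one of energy. The resulting Markov decision process (MDP) is much less well understood than its counterpart without a battery.

Without a battery, the power–delay tradeoff and the monotonicity of optimal rates were studied in [2], [3]. Threshold policies and a linear program for a finite buffer were given in [4]. With both energy sources, the offline problem was treated in [5]. In [6], threshold policies were derived for Bernoulli inputs and single-packet service, with priority for the battery built into the scheme. The tradeoff with finite storage was also studied in [7]. Without a grid, properties of the value function were obtained in [8], while [9] showed that optimal rates need not be monotone in the queue or in the battery level.

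For large batteries, allocations designed for an average power constraint are asymptotically optimal for a broad class of utilities [10]. A utility gap of order $\epsilon$ is achievable with capacity of order $1/\epsilon$ [11]. When the demand is exogenous, greedy use of storage and exponential decay in the capacity appear in [12], [13]. These results do not identify the exactly optimal actions of a scheduler that controls its own demand.

The closest work is that of Zhang, Chen, Han and Cao [1], whose model we use. Their dimension reduction [1, Lemma 12] says that greedy battery allocation is optimal when the multiplier is large. They state that the reduction fails for small multipliers and leave the other cases open. Their algorithm requires a finite buffer. Two questions remain. *When can the battery be removed from the action? When can it also be removed from the state, and how much delay does its finite size cost?*

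Our contributions are as follows.

- Greedy allocation is optimal for every multiplier and every budget (Theorem 1). This step is elementary, and it adapts the battery-first idea of [5], [6], [12].
- The unlimited buffer can be truncated without loss, at an explicit level that depends on the multiplier but not on the capacity (Theorem 2).
- Our main result removes the battery level from the rate decision, apart from tie-breaking and a bounded layer near full charge (Theorem 3). If the mean harvest is below the least power that can carry the traffic, it holds at every positive price with no further assumption. Without circuit power it yields monotonicity, up to one packet, outside the layer.
- Under a recurrence condition, and for nonexceptional positive binding budgets, we determine the exact exponent of the excess delay due to a finite battery (Theorem 4).

To our knowledge, Theorems 2–4 are new. The vanishing discount and occupation measure methods that we use are standard [14]–[16]. The matrices in Theorem 4 come from risk-sensitive control [17], and the idea of maximizing a Lundberg exponent over controls comes from ruin theory [18].

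Section II gives the model. Section III reduces the action and the buffer, and Section IV reduces the battery state. Section V finds the exponent, Section VI works two examples, and Section VII concludes. The proofs are in the Appendix.

## II. System Model and Problem Formulation

Slots have unit length. The inputs are driven by an irreducible Markov chain $Z[n]$ on a finite set. A state $z$ specifies the channel gain $H(z)>0$. It also specifies the number of packets $A(z)$ and the energy $E(z)\ge0$ that arrived at the end of the previous slot. The independent ergodic chains of [1] are a special case, and arrivals known one slot ahead are covered by enlarging $Z$. We write $\bar A,\bar E$ for stationary means and $\hat A,\hat E$ for maxima.

Sending $r$ packets requires the power
$$P(z,r)=\frac{\rho\sigma^2}{H(z)}\,(e^{\theta r}-1)+C\,\mathbf 1\{r>0\},\tag{1}$$
where $\rho,\sigma^2,\theta>0$ and $C\ge0$ is the circuit power.

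The state is $x=(q,b,z)$, where $q$ is the backlog and $b\in[0,B]$ is the battery level. Levels are real numbers, as in the greedy rule of [1, Lemma 12]. We also write $s=(q,z)$ and $x=(s,b)$. The transmitter chooses a rate $r\in\{0,\dots,q\}$ and a battery draw $w\in[0,b]$. It buys $G=(P(z,r)-w)^+$ from the grid. With primes denoting the next slot,
$$q'=q-r+A(Z'),\qquad b'=\min\{b-w+E(Z'),B\}.\tag{2}$$

Policies are causal and may be randomized. Let $D^\pi$ and $K^\pi$ be the upper limits of the expected time averages of the backlog $Q[n]$ and of $G[n]$. The constrained problem is
$$D_B(\bar P)=\inf\{D^\pi:K^\pi\le\bar P\}.\tag{3}$$
Its relaxation $\mathrm{UP}_\beta$, at price $\beta\ge0$, is
$$J_B(\beta)=\inf_\pi\limsup_{n\to\infty}\frac1n\,\mathbb E\sum_{k<n}\big(Q[k]+\beta G[k]\big).\tag{4}$$
The case $B=0$ is the *battery-free problem*.

In one-step formulas, $\mathbb E$ is conditional on the current state and action. The letter $c$ denotes positive constants that do not depend on $B$ and may change from line to line.

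## III. Analysis of the Constrained Problem

### A. Reduction of the action

A policy is *greedy* if it always draws $w=\min\{b,P(z,r)\}$.

**Theorem 1.** For every policy and initial state, there is a greedy policy with the same rates whose cumulative grid energy is no larger, at every time and on every sample path. Hence greedy allocation loses nothing in (3) for any budget, or in (4) and its discounted version for any price.

*Proof:* See Appendix A.

*Remark:* The objection to greedy allocation in [1, Lemma 10] fixes a feedback law that reads the battery level, so changing the allocation also changes the rates. It does not apply to the joint optimization. Contrary to the remark following [1, Lemma 12], the reduction is valid for small multipliers.

From now on allocation is greedy unless stated otherwise. The overflow is $O=\big((b-P)^++E(Z')-B\big)^+$, so that
$$b'=b-P+G+E(Z')-O.\tag{5}$$

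### B. Reduction of the buffer

Let $\Delta$ be the larger of $\hat E$ and $\max_{z,\,0\le r\le\hat A}\,[P(z,r+1)-P(z,r)]$. Choose an integer $m\ge\hat A$ such that $P(z,r)-P(z,r-1)\ge\Delta$ for all $z$ and all $r>m$. Put $\hat P=\max_zP(z,m)$ and
$$U(\beta)=2(m+1)\big(\lceil\beta\Delta\rceil+2\big)+\lceil\hat P/\Delta\rceil .$$
This number depends neither on $B$ nor on the transition probabilities.

Given an integer $U$, let $\mathcal S=\{(q,z):q\le U+\hat A\}$. A rate is *allowed* if $q-r\le U$. Allowed rates keep the state in $\mathcal S$. A *regime* is a law $\mu$ of $(s,b,r)$, with $s\in\mathcal S$ and $r$ allowed, under which the next state has the same law as the current state. We write $\mu[\cdot]$ for its expectations, which include the next input.

**Theorem 2.** Let $B\ge0$.

(a) For each $\beta\ge0$, the value $J_B(\beta)$ is independent of the initial state. There is a limit $h$ of discounted relative value functions such that
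$$J_B(\beta)+h(x)=\min_{0\le r\le q}\{q+\beta G+\mathbb Eh(X')\}.\tag{6}$$
Call the minimizers *optimal rates*. Every stationary policy that uses them is optimal. When $q>U(\beta)$, every optimal rate exceeds $\hat A$.

(b) Suppose some policy has $D^\pi<\infty$ and $K^\pi<\bar P$. Put $\bar\beta=D^\pi/(\bar P-K^\pi)$ and let $U\ge U(\bar\beta+1)$. Then
$$D_B(\bar P)=\min\{\mu[Q]:\mu\text{ a regime},\ \mu[G]\le\bar P\}=\max_{\beta\ge0}\{J_B(\beta)-\beta\bar P\}.\tag{7}$$
A greedy policy attains this value from every initial state. Every maximizer $\beta$, called a *multiplier*, is at most $\bar\beta$. Every optimal regime uses only optimal rates of $\mathrm{UP}_\beta$ and is a regime for $U(\beta)$.

*Proof:* See Appendix B.

*Remark:* Suppose $B$, the harvests and the powers of the allowed rates are multiples of one energy quantum. The proof can then be run on that lattice, and (7) is a finite linear program. It solves exactly the unlimited-buffer problem for which [1] proposes heuristics.

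## IV. Relations Between the Rate and the Battery Level

### A. The battery-free problem

Fix a price $\lambda>0$ and take $U=U(\lambda+1)$. A *battery-free solution* is a function $v$ on $\mathcal S$ such that
$$\delta(s,r):=q+\lambda P(z,r)+\mathbb Ev(S')-v(s)-J_0(\lambda)$$
has minimum zero over the allowed rates, for every $s$. One exists by Theorem 2. Let $\mathcal R_v(s)$ be the set of allowed rates with $\delta(s,r)=0$.

A *rule* chooses an allowed rate as a function of $s$ alone, possibly at random. A *$\lambda$-class* is a recurrent class of a deterministic rule, together with its rates, on which the mean of $Q+\lambda P$ equals $J_0(\lambda)$. Its *power* is the mean of $P$. Averaging $\delta$ shows that a recurrent class of a deterministic rule is a $\lambda$-class exactly when its rates lie in $\mathcal R_v$.

Some of our results use the following condition.

**(I)** Any two $\lambda$-classes share a state.

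**Lemma 1.** Condition (I) holds at every $\lambda>0$ in each of these cases:

- $C=0$.
- Some state $z^\circ$ can be reached from every state of $Z$ by a path of positive length whose intermediate states, if any, bring no packets.

Under (I), $v$ is unique up to a constant. Moreover, a rule that uses only rates in $\mathcal R_v$ on a closed set has exactly one recurrent class there.

*Proof:* See Appendix C.

*Remark:* The second case covers i.i.d. inputs. It also covers the model of [1], with any ergodic fading and harvest chains, if the arrival chain can move to zero from each of its states.

### B. Reduction of the battery state

We say that $\mathrm{UP}_\beta$ *reduces to price $\lambda$ with margin $\Lambda$* if there is a battery-free solution $v$ at price $\lambda$ such that
$$\text{every optimal rate in state }(s,b)\text{ lies in }\mathcal R_v(s)\quad\text{for all }s\in\mathcal S,\ 0\le b\le B-\Lambda.$$
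The price $\lambda$ is *grid-limited* if every $\lambda$-class has power greater than $\bar E$.

**Theorem 3.** Let $\lambda>0$.

(a) If $\lambda$ is grid-limited, there are $\Lambda<\infty$ and $\eta>0$ such that $\mathrm{UP}_\beta$ reduces to price $\lambda$ with margin $\Lambda$, for every $B$ and every $\beta$ with $|\beta-\lambda|\le\eta$.

(b) Suppose instead that (I) holds, some $\lambda$-class has power greater than $\bar E$, and none has power exactly $\bar E$. Let $|\beta_B-\lambda|\le ce^{-\gamma B}$ for some $\gamma>0$; for example, $\beta_B=\lambda$. Then there is $\Lambda<\infty$ such that $\mathrm{UP}_{\beta_B}$ reduces to price $\lambda$ with margin $\Lambda$, for every $B$.

*Proof:* See Appendix E.

*Remark:* The conclusion concerns exactly optimal actions. Below $B-\Lambda$, the battery level can only break ties of the battery-free problem. If (I) holds and there are no ties, the optimal rate in this region is one function of $(q,z)$, the same for all $b$ and $B$.

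To apply this to (3), let $p_{\min}$ be the infimum of the mean power over battery-free policies with finite mean backlog. Let $p_{\rm rad}$ be the mean power of the policy $r=q$, called radical in [1]. We consider budgets with
$$\bar P>0,\qquad p:=\bar P+\bar E\in(p_{\min},p_{\rm rad}).\tag{8}$$
A *multiplier of $p$* is a multiplier of the battery-free problem with budget $p$. It is positive, because an optimal regime at price zero has $r=q$ and so has power $p_{\rm rad}>p$.

**Corollary 1.** Assume (8) and one of the following:

- Every multiplier of $p$ is grid-limited. This is automatic if $\bar E<p_{\min}$.
- At a multiplier $\lambda$ of $p$, condition (I) holds and no $\lambda$-class has power $p$ or $\bar E$.

Then there is $\Lambda$ with the following property. For each $B\ge\Lambda$, there is a battery-free solution $v$, at a multiplier of $p$, such that every optimal regime of (3) uses only rates in $\mathcal R_v(s)$ when $b\le B-\Lambda$.

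**Corollary 2.** If $C=0$ and $\lambda>0$, then $\mathcal R_v(q,z)\subseteq\{f(q,z),f(q,z)+1\}$ for a function $f$ that is nondecreasing in $q$. Under the hypotheses of Theorem 3 or Corollary 1, the optimal rates below $B-\Lambda$ therefore have this form.

*Proof:* See Appendix G.

*Remark:* Monotonicity is asserted for all $C$ in [1, Lemma 7]. Example 2 shows that it can fail when $C>0$.

## V. Delay of the Constrained MDP with a Large Battery

Assume (8), and let $\lambda$ be a multiplier of $p$. An optimal battery-free regime has power $p$. In a finite MDP, every invariant state–action law is a mixture of stationary laws of recurrent classes of deterministic rules [15]. This regime is therefore a mixture of $\lambda$-classes.

Call $p$ *exceptional* if some $\lambda$-class has power exactly $p$. Otherwise there are $\lambda$-classes with powers on both sides of $p$. By Theorem 2, each compact subinterval of $(p_{\min},p_{\rm rad})$ contains only finitely many exceptional values.

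For a rule $\pi$ and a set $\mathcal T\subseteq\mathcal S$ closed under it, define a nonnegative matrix on $\mathcal T$ by
$$(M_\pi(\gamma)\varphi)(s)=\mathbb E_\pi\big[e^{\gamma(E(Z')-P)}\varphi(S')\,\big|\,S=s\big].$$
Call $(f,\mathcal T)$ *admissible* if:

- $f$ is a deterministic rule with rates in $\mathcal R_v$, and $\mathcal T$ is closed under $f$;
- $\mathcal T$ contains the states of a $\lambda$-class with power below $p$ and of one with power above $p$.

These two classes need not use the rates of $f$. With $\operatorname{spr}$ denoting spectral radius and $\sup\emptyset=0$, put
$$\Gamma=\max_{(f,\mathcal T)\text{ admissible}}\ \sup\{\gamma>0:\operatorname{spr}M_f(\gamma)<1\}.\tag{9}$$
The maximum is over finitely many pairs, none of which depends on $B$.

**Theorem 4.** Assume (8), that (I) holds at $\lambda$, and that $p$ is not exceptional. Then $\Gamma>0$. If $\Gamma=\infty$, then $D_B(\bar P)=D_0(\bar P+\bar E)$ for all large $B$. If $\Gamma<\infty$, there are $c_1,c_2>0$ and an integer $\ell\ge0$ such that, for all large $B$,
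$$c_1e^{-\Gamma B}\le D_B(\bar P)-D_0(\bar P+\bar E)\le c_2B^\ell e^{-\Gamma B}.\tag{10}$$
One may take $\ell=0$ if a maximizing pair has a positive vector $\varphi$ with $M_f(\Gamma)\varphi\le\varphi$.

*Proof:* See Appendix F.

*Remark:* The lower bound applies to all causal policies. When $\Gamma<\infty$, the capacity needed for an excess backlog $\epsilon$ is $\Gamma^{-1}\ln(1/\epsilon)$, up to a term of order $\ln\ln(1/\epsilon)$.

## VI. Worked Examples

**Example 1 (the exponent).** Let one packet arrive per slot, and let $P(r)=2^r-1+3\cdot\mathbf 1\{r>0\}$. The harvests are i.i.d., equal to $8$ with probability $1/4$ and to $0$ otherwise. Take $\bar P=3/2$, so that $p=7/2$. Here $p_{\min}=3$ and $p_{\rm rad}=4$.

For $q\ge1$ we have $q+P(r)/2-2r\ge1$, with equality exactly at $(q,r)=(1,0),(1,1),(2,2)$. The mean rate is one, so $J_0(1/2)=3$ and the $\tfrac12$-classes use only these pairs. A deterministic rule can read the last harvest, so it waits at $q=1$ with probability $y\in\{0,\frac14,\frac34,1\}$. Its power is $(4+2y)/(1+y)\ne7/2$. Thus $\lambda=1/2$ and $D_0(7/2)=5/4$.

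Put $g=\mathbb Ee^{\gamma(E-4)}$. On such a class, the spectral radius is below one exactly when $(1-y)g+yg^2e^{2\gamma}<1$. This forces $g<1$, that is, $\gamma<\frac14\ln3$. The rule $f(q)=q$ on $\{q=1,2\}$ attains this exponent, with $\varphi\equiv1$. Hence
$$D_B(3/2)=\tfrac54+\Theta(3^{-B/4}).$$

**Example 2 (failure of monotonicity).** Take $B=0$, $\beta=2$ and $P(r)=2^r-1+4\cdot\mathbf 1\{r>0\}$. The arrival chain moves from $0$ to any of $0,4,5$, from $4$ or $5$ to $2$, and from $2$ to $0$.

In a regime, the mean cost is $8\bar A$ plus the mean of $(q-r)+(2P(r)-7r)$. The last bracket equals $0,3,0,1$ for $r=0,1,2,3$ and is at least $10$ for larger $r$. Direct enumeration gives the following bounds on the sum of this reduced cost over three slots.

- With arrivals $4,2,0$, the sum is at least $3$. Equality requires no earlier backlog and the rates $3,3,0$.
- With arrivals $5,2,0$, the sum is at least $5$. Equality requires no earlier backlog and the rates $3,2,2$.

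Both schedules empty the buffer, so they can always be used. Every optimal regime therefore sends three packets at $(q,A)=(3,2)$ and two packets at $(q,A)=(4,2)$. Both states are recurrent.

## VII. Conclusion

The battery allocation can always be removed from the action, and the buffer can be truncated at a level independent of the battery size. Under the hypotheses of Theorem 3, the battery level matters only for ties and near full charge. Under those of Theorem 4, a finite family of matrices determines the exponent of the excess delay.

Our proof does not give the margin $\Lambda$ explicitly. Theorem 3 does not cover prices at which no optimal battery-free policy consumes more than the mean harvest. We have not determined the exponent at zero or exceptional budgets, or when (I) fails.

## Appendix

### A. Proof of Theorem 1

The new policy simulates the old one, including its battery, and copies its rates. Use the subscript $g$ for the greedy system, and let $Y[n]=\sum_{k<n}(G[k]-G_g[k])$. We show by induction that $Y\ge(b-b_g)^+$. This holds at time zero.

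We have $G\ge(P-b)^+$, $G\ge P-w$ and $G_g=(P-b_g)^+$. Hence
$$Y'\ge(b-b_g)^++(P-b)^+-(P-b_g)^+\ge0,$$
$$Y'\ge b-b_g+P-w-(P-b_g)^+=(b-w)-(b_g-P)^+.$$
The map $y\mapsto\min\{y+E(Z'),B\}$ is nondecreasing and 1-Lipschitz, so $Y'\ge(b'-b_g')^+$.

A discounted sum is a positive combination of partial sums, so the discounted claim also follows. ∎

### B. Proof of Theorem 2

*1) The optimality equation.* Let $V_\alpha$ be the discounted value. It is finite, since one may always send the whole buffer. By Theorem 1 it is the value of a problem with nonnegative costs and finite action sets, so it satisfies the Bellman equation over greedy actions [14]. It satisfies the Bellman inequality for every other feasible action.

A system with one packet fewer can copy the rates of another, truncated to its own backlog. A system with less energy can copy the draws, truncated to its own level, and its total shortfall is at most the initial difference. Therefore
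$$V_\alpha(q,b,z)-V_\alpha(q-1,b,z)\ge1,\qquad 0\le V_\alpha(s,b)-V_\alpha(s,\tilde b)\le\beta(\tilde b-b)\quad(b\le\tilde b).\tag{11}$$

Let $z_\alpha$ minimize $V_\alpha(0,0,z)$, and put $h_\alpha=V_\alpha-V_\alpha(0,0,z_\alpha)$. From $(q,0,z)$, send the whole buffer in every slot, up to and including the first visit of $Z$ to $z_\alpha$. The following state is no worse than the one following $(0,0,z_\alpha)$. Mean hitting times are finite, so
$$0\le h_\alpha(q,0,z)\le(1+\beta)c(q),\tag{12}$$
where $c(q)$ is independent of $\alpha$, $\beta$ and $B$.

By the Arzelà–Ascoli theorem, along a sequence $\alpha\uparrow1$ we have $h_\alpha\to h$, uniformly in $b$ for each $s$, and $(1-\alpha)V_\alpha\to J$, a constant. The limit satisfies (11), (12), and (6) with $J$ in place of $J_B(\beta)$.

By the Abelian inequality, every policy has average cost at least $J$. Since $h$ is bounded below, iterating (6) shows that a minimizing policy has average cost at most $J$. Thus $J=J_B(\beta)$.

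*2) The value of removing a packet.* Put $k=\lceil\beta\Delta\rceil+2$ and $\tau_j=1+\alpha+\dots+\alpha^{j-1}$. Take $\alpha$ so close to one that $\tau_k\ge\beta\Delta+1$ and $\alpha(\beta\Delta+1)\ge\beta\Delta$. Let $d_1(x)=V_\alpha(q,b,z)-V_\alpha(q-1,b,z)$. We claim that
$$q-b/\Delta>(j-1)(m+2)\quad\Longrightarrow\quad d_1(x)\ge\min\{\beta\Delta+1,\tau_j\}.$$
For $j=1$ this is (11). For $j\ge2$, let $(r,w)$ be an optimal greedy action at $x$.

If $r>m$ and $G\ge\Delta$, use $(r-1,w)$ at $(q-1,b,z)$. The next state is the same, so $d_1(x)\ge1+\beta\Delta$.

Otherwise $r\le m+1+w/\Delta$, because $r>m$ implies $(r-m)\Delta\le P<w+\Delta$. In particular $r<q$. Using $(r,w)$ in both states gives $d_1(x)\ge1+\alpha\mathbb Ed_1(X')$. Since $\hat E\le\Delta$, we also have $q'-b'/\Delta\ge q-b/\Delta-(m+2)$. This completes the induction.

With $q_1=k(m+2)+\lceil\hat P/\Delta\rceil$, it follows that
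$$d_1(x)\ge\beta\Delta+1\qquad\text{if }q>q_1,\ b\le\hat P+2\Delta.\tag{13}$$

*3) Trading energy for a packet.* For $b\ge\Delta$, let $d_2(x)=V_\alpha(q,b,z)-V_\alpha(q-1,b-\Delta,z)$. By (11), $d_2\ge d_1-\beta\Delta$. We claim that
$$q>q_1+(j-1)m\quad\Longrightarrow\quad d_2(x)\ge\min\{1,\tau_j-\beta\Delta\}.$$
This follows from (11) when $j=1$, and from (13) when $b\le\hat P+2\Delta$. In the remaining case, let $r$ be optimal at $x$.

If $r>m$, the second system sends $r-1$ packets. It saves at least $\Delta$ in energy, so $d_2(x)\ge1$.

If $r\le m$, both systems send $r$ packets without using the grid. Then $b'\ge\Delta$, $q'\ge q-m$, and the second battery holds at least $b'-\Delta$. Thus $d_2(x)\ge1+\alpha\mathbb Ed_2(X')$, which completes the induction. In particular,
$$d_2(x)\ge1\qquad\text{if }q>q_1+(k-1)m,\ b\ge\Delta.\tag{14}$$

*4) The backlog bound.* Inequalities (13), (14) and the Bellman inequality pass to $h$. Let $q>U(\beta)=q_1+km$ and $r\le\hat A$. One more packet requires at most $\Delta$ more energy.

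If $b-P(z,r)\ge\Delta$, take this energy from the battery and apply (14) at the next state. Otherwise buy it from the grid and apply (13), noting that $b'\le2\Delta$. In both cases the expression in (6) falls by at least one. So $r$ is not optimal, which proves (a).

Consequently, optimal rates are allowed on $\mathcal S$ whenever $U\ge U(\beta)$. Any regime that uses only optimal rates is a regime for $U(\beta)$.

*5) Regimes.* The next state is continuous in $b$. Hence regimes form a convex, weakly compact set. For any policy that starts in $\mathcal S$ and uses allowed rates, every limit point of its time-averaged state–action laws is a regime. Together with integration of (6), this gives
$$J_B(\beta)=\min_\mu\mu[Q+\beta G]\qquad(U\ge U(\beta)).\tag{15}$$
The minimizers are exactly the regimes that use only optimal rates.

Every regime $\mu$ can be matched from any initial state. Draw a virtual state from $\mu$. Send the whole buffer up to and including the first slot in which $Z$ equals the drawn input state. From that slot, simulate the stationary system with law $\mu$. In later slots copy its rates and draws, truncated to what is available. The real backlog is then at most the virtual one, and the total energy shortfall is at most $B$. The initial phase has finite expected cost. By Theorem 1, some greedy policy has $D^\pi\le\mu[Q]$ and $K^\pi\le\mu[G]$.

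*6) Duality.* The concave function $J_B(\beta)-\beta\bar P$ is nonnegative at zero and negative beyond $\bar\beta$. It is continuous by (15), so it has a maximizer, and every maximizer $\beta^*$ is at most $\bar\beta$. Clearly $D_B(\bar P)\ge J_B(\beta^*)-\beta^*\bar P$.

A minimizer $\mu$ of (15) at price $\beta$ satisfies
$$(\beta-\beta^*)\mu[G]\le J_B(\beta)-J_B(\beta^*)\le(\beta-\beta^*)\bar P.$$
Letting $\beta\downarrow\beta^*$ gives a minimizer at $\beta^*$ with $\mu[G]\le\bar P$. If $\beta^*>0$, letting $\beta\uparrow\beta^*$ gives one with $\mu[G]\ge\bar P$. By mixing, we obtain a feasible minimizer with $\beta^*(\mu[G]-\bar P)=0$. This proves (7).

Finally, every optimal regime in (7) has $\mu[Q+\beta^*G]\le J_B(\beta^*)$, so it uses only optimal rates. ∎

### C. Proof of Lemma 1

Every $\lambda$-class contains a state in which it empties the buffer. Otherwise, lowering all its backlogs by one and keeping its rates would give a regime of cost $J_0(\lambda)-1$, contradicting (15). In the second case of the lemma, every $\lambda$-class therefore contains $(A(z^\circ),z^\circ)$.

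Now let $C=0$, and suppose two $\lambda$-classes are disjoint. Drive them with the same inputs, in a stationary recurrent class of the joint chain. Let $u_i=q_i-r_i$ be their residual backlogs. These are never equal, since the next states would then coincide. Each is sometimes zero, so $u_1-u_2$ changes sign with positive probability.

The sequences $\max(u_1,u_2)$ and $\min(u_1,u_2)$ are the residuals of two feasible, causal, stationary schedules. The new pair has the same total backlog as the old pair. It also has the same two rates, except at sign changes. At a sign change, the new rates have the same sum as the old ones and lie strictly between them. Since $P(z,\cdot)$ is strictly convex, the total cost is below $2J_0(\lambda)$. This contradicts (15).

Assume (I), and let $v_1,v_2$ be solutions with minimizing rules $f_1,f_2$. Put $d=v_1-v_2$. Then $\mathbb E_{f_1}d(S')\le d(s)\le\mathbb E_{f_2}d(S')$. Hence the set where $d$ is smallest is closed under $f_1$, and the set where it is largest is closed under $f_2$. Each contains a $\lambda$-class, so the two sets meet and $d$ is constant.

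Finally, each recurrent class of a rule with rates in $\mathcal R_v$ contains a $\lambda$-class, obtained by selecting one of its rates in each state. By (I), there is only one such recurrent class. ∎

### D. Auxiliary estimates

**Lemma 2.** Let $\pi$ be a rule on a closed set $\mathcal T$.

(a) If all its recurrent classes have power greater than $\bar E$, then for every small $\gamma>0$ there are $\varphi\ge1$ and $\kappa<1$ with $M_\pi(\gamma)\varphi\le\kappa\varphi$.

(b) If $\gamma>0$, $\varphi\ge1$ and $M_\pi(\gamma)\varphi\le\kappa\varphi$, then $\Phi(x)=e^{\gamma b}\varphi(s)$ satisfies
$$\mathbb E_\pi[\Phi(X')+\gamma e^{\gamma B}O]\le\kappa\Phi(x)+e^{\gamma\hat E}\|\varphi\|_\infty\Pr\nolimits_\pi\{b\le P\}.\tag{16}$$

(c) Every regime satisfies $\mu[G]=\mu[P]-\bar E+\mu[O]$ and
$$\mu[Q+\lambda G]=J_0(\lambda)-\lambda\bar E+\mu[\delta+\lambda O].\tag{17}$$
If some $\lambda$-class has power greater than $\bar E$, then for some $\gamma>0$,
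$$0\le J_B(\lambda)+\lambda\bar E-J_0(\lambda)\le ce^{-\gamma B}.\tag{18}$$

*Proof:* (a) Let $g_j(s)$ be the expected sum of $E(Z')-P$ over $j$ slots. For a large $n$, $g_n<0$ everywhere. With $\xi=n^{-1}\sum_{j<n}g_j$,
$$\mathbb E_\pi[E(Z')-P+\xi(S')]-\xi(s)=g_n(s)/n<0.$$
Take $\varphi$ proportional to $e^{\gamma\xi}$ and expand at $\gamma=0$.

(b) We have
$$e^{\gamma b'}+\gamma e^{\gamma B}O\le e^{\gamma((b-P)^++E(Z'))}\le e^{\gamma(b-P+E(Z'))}+e^{\gamma\hat E}\mathbf 1\{b\le P\}.$$
Multiply by $\varphi(S')\ge1$ and take expectations.

(c) The identities follow by averaging (5) and the definition of $\delta$. With (15), they give the lower bound in (18). For the upper bound, run the given class. Then $\delta=0$, and averaging (16) over time gives a regime with $\mu[O]\le ce^{-\gamma B}$. ∎

### E. Proof of Theorem 3

Let $\beta\le\lambda+1$, and let $P_{\max}$ be the largest power of an allowed rate. By (15), $J_B$ is $P_{\max}$-Lipschitz on $[0,\lambda+1]$.

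Let $\chi$ solve the Poisson equation $\chi(z)=\mathbb E[E(Z')-\bar E+\chi(Z')]$, and put $F(x)=h(x)+\beta(b+\chi(z))$. By (5), equation (6) becomes
$$J_B(\beta)+\beta\bar E+F(x)=\min_{r\text{ allowed}}\{q+\beta P+\mathbb E[\beta O+F(X')]\}\tag{19}$$
on $\mathcal S\times[0,B]$, with the same minimizers. By (11) and (12), $F$ is nondecreasing and $\beta$-Lipschitz in $b$, and $F(\cdot,0)$ is bounded uniformly in $B$ and $\beta$.

For a deterministic rule $f$ to which Lemma 2(a) applies, put $\Xi(x)=(\beta/\gamma)e^{-\gamma(B-b)}\varphi(s)$. By (16),
$$\mathbb E_f[\beta O+\Xi(X')]\le\kappa\,\Xi(x)\qquad\text{if }b>P(z,f(s)).\tag{20}$$

*1) Part (a).* Suppose the claim fails along sequences $\beta_j\to\lambda$, $\Lambda_j\to\infty$ and $B_j\ge\Lambda_j$. Passing to a subsequence, we may assume that:

- the set $\mathcal A$ of pairs $(s,r)$ that are optimal at some level $b\le B_j-\Lambda_j$ does not depend on $j$;
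- one deterministic rule $f$ minimizes (19) at $b=0$ for every $j$;
- $F_j(\cdot,0)$ converges to a function $v$.

By (18), $J_{B_j}(\beta_j)+\beta_j\bar E\to J_0(\lambda)$. Equation (19) at $b=0$ and the monotonicity of $F_j$ give
$$J_0(\lambda)+v(s)\ge q+\lambda P(z,f(s))+\mathbb E_fv(S').$$
So every recurrent class of $f$ is a $\lambda$-class and has power greater than $\bar E$. Thus (20) applies to $f$.

Put $u_j(x)=F_j(s,b)-F_j(s,0)\ge0$. If $b\le P(z,f(s))$, the rate $f(s)$ gives the same next state and overflow from both levels, so $u_j(x)=0$. If $b>P(z,f(s))$, then (19) and monotonicity give
$$u_j(x)\le\mathbb E_f[\beta_jO+u_j(X')].$$
By (20), at such a state $(u_j-\Xi)(x)<\mathbb E_f(u_j-\Xi)(X')$. The continuous function $u_j-\Xi$ therefore attains its maximum at a state where $u_j=0$. Hence
$$0\le F_j(s,b)-F_j(s,0)\le ce^{-\gamma(B_j-b)}.$$

For $b\le B_j-\Lambda_j$ and large $j$, there is no overflow and $b'\le B_j-\Lambda_j+\hat E$. So $F_j(x)\to v(s)$ and $F_j(X')\to v(S')$, uniformly in this region. Passing to the limit in (19) shows that $v$ is a battery-free solution and that $r\in\mathcal R_v(s)$ for all $(s,r)\in\mathcal A$. This contradicts the choice of the sequences.

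*2) Part (b), bounded levels.* Fix a battery-free solution $v$, and let $\psi_B=F-v-\min(F-v)$. By (18) and (19),
$$\psi_B(x)=\min_r\{\delta(s,r)+\mathbb E[\beta_BO+\psi_B(X')]+\varepsilon_B(s,r)\},\tag{21}$$
where $|\varepsilon_B|\le ce^{-\gamma_1B}$ for some $\gamma_1>0$. We show that $\psi_B\to0$ uniformly on bounded sets of levels.

By the Arzelà–Ascoli theorem, it suffices to consider a subsequential limit $\psi\ge0$ on $\mathcal S\times[0,\infty)$. It is Lipschitz and nondecreasing in $b$, and
$$\psi(s,b)=\min_r\big\{\delta(s,r)+\mathbb E\psi\big(S',(b-P)^++E(Z')\big)\big\}.\tag{22}$$
The set $\mathcal V=\{s:\psi(s,0)=0\}$ is nonempty. For $s\in\mathcal V$, put $b^*(s)=\sup\{b:\psi(s,b)=0\}$.

Suppose $b^*$ is finite on $\mathcal V$. Let $f(s)$ minimize (22) at $(s,b^*(s))$. Then $f(s)\in\mathcal R_v(s)$, and every successor $s'$ lies in $\mathcal V$ and satisfies
$$b^*(s')\ge(b^*(s)-P)^++E(z').\tag{23}$$
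Averaging (23) over a recurrent class of $f$ shows that its power is at least $\bar E$. By hypothesis it is greater.

Run $f$ in this class from $(s,b^*(s)+1)$, with unlimited capacity. By (23), $b[n]\le b^*(S[n])+1$ for all $n$. By the law of large numbers, almost surely some slot has $b\le P$. After that slot, $b[n]\le b^*(S[n])$ forever. Thus $\psi(X[n])$ is bounded and eventually zero. Iterating (22) gives $\psi(s,b^*(s)+1)=0$, a contradiction.

Hence $\mathcal V_\infty=\{s\in\mathcal V:b^*(s)=\infty\}$ is nonempty. In each of its states, choose a rate that minimizes (22) at arbitrarily large levels. These rates lie in $\mathcal R_v$ and keep $\mathcal V_\infty$ closed. Extend them to a rule on $\mathcal S$ with rates in $\mathcal R_v$. By Lemma 1, its only recurrent class lies in $\mathcal V_\infty$. So $\Pr\{S[n]\notin\mathcal V_\infty\}$ decays geometrically, while $\psi(X[n])$ grows at most linearly in $n$. Iterating (22) gives $\psi\equiv0$.

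*3) Part (b), all levels.* Extend a $\lambda$-class of power greater than $\bar E$ to a deterministic rule $f$ on $\mathcal S$ with rates in $\mathcal R_v$. By Lemma 1 it has no other recurrent class. So (20) holds, and we may take $\gamma<\gamma_1$.

For large $B$, $(1-\kappa)\Xi>|\varepsilon_B|$ everywhere. By (20) and (21), $\psi_B-\Xi$ cannot then attain its maximum at a level above $P_{\max}$. Step 2 gives $\psi_B\le\Xi+o(1)$, uniformly as $B\to\infty$.

By (21), every optimal rate now satisfies
$$\delta(s,r)\le ce^{-\gamma(B-b)}+o(1).$$
The function $\delta$ takes finitely many values. Hence $\delta(s,r)=0$ once both $B$ and $B-b$ exceed a fixed $\Lambda$. ∎

### F. Proof of Theorem 4

Write $L(B)=D_B(\bar P)-D_0(p)$. Since $D_0(p)=J_0(\lambda)-\lambda p$, identity (17) reads
$$\mu[Q]-D_0(p)=\mu[\delta+\lambda O]+\lambda(\bar P-\mu[G]).\tag{24}$$
Also $L(B)\ge0$, by (18) and $D_B(\bar P)\ge J_B(\lambda)-\lambda\bar P$.

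A nonnegative matrix $M$ has spectral radius below one exactly when $M\varphi<\varphi$ for some $\varphi>0$. If $\varphi$ works for $M_f(\gamma)$ and $0<a<1$, then $\varphi^a$ works for $M_f(a\gamma)$, by Jensen's inequality. The spectral radius is continuous, so each set in (9) is empty or an open interval with left endpoint zero.

Extend a $\lambda$-class of power above $p$ to all of $\mathcal S$, using rates in $\mathcal R_v$. This gives an admissible pair, and Lemmas 1 and 2(a) show that $\Gamma>0$.

*1) Two policies.* Let $(f,\mathcal T)$ attain (9). Mix the stationary laws of the two $\lambda$-classes in $\mathcal T$ to obtain invariant laws $\nu_\pm$ whose powers satisfy $\bar E<p_-<p<p_+$. Let $\pi_\pm$ use the conditional rates of $\nu_\pm$ on its support, and use $f$ elsewhere in $\mathcal T$. By Lemma 1, $\pi_\pm$ has one recurrent class, and its power is $p_\pm$.

Let $t\ge\hat E$ and $B\ge t+\hat E$. For each sign, define a policy with two modes, started in $\mathcal T$ in mode 0 with an empty battery.

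- In mode 0, use $\pi_\pm$. Enter mode 1 when the level exceeds $t$.
- In mode 1, use $f$. Return to mode 0 after a slot with $b\le P$.

Choose a small $\zeta>0$, a number $\kappa<1$, and vectors $\varphi_0\ge\varphi_1\ge1$ with $M_{\pi_\pm}(2\zeta)\varphi_0\le\kappa\varphi_0$ and $M_f(\zeta)\varphi_1\le\kappa\varphi_1$. Let $\Psi=e^{2\zeta b}\varphi_0(s)$ in mode 0, and let $\Psi=e^{\zeta(t+b)}\varphi_1(s)$ in mode 1.

Entering mode 1 does not increase $\Psi$, and on return to mode 0 the level is at most $\hat E$. Thus (16) gives $\mathbb E\Psi'\le\kappa\Psi+c$, with $c$ independent of $t$ and $B$. So mode 1 has probability at most $ce^{-\zeta t}$ at every time.

Let $\mu_\pm$ be a limiting regime of this policy. A solution $\xi$ of the Poisson equation of $\pi_\pm$ makes the conditional mean of $P-p_\pm+\xi(S')-\xi(S)$ zero in mode 0. This quantity is bounded in mode 1. Hence $|\mu_\pm[P]-p_\pm|\le ce^{-\zeta t}$. Fix $t$ so large that this error is less than $|p_\pm-p|/2$ for both signs.

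*2) The upper bound.* Let $\gamma>0$ and $\varphi\ge1$ satisfy $M_f(\gamma)\varphi\le\varphi$. In mode 1, apply (16) with $\kappa=1$. In mode 0, there is no overflow and $b'\le t+\hat E$. Averaging over time gives
$$\gamma e^{\gamma B}\mu_\pm[O]\le e^{\gamma(t+\hat E)}\|\varphi\|_\infty.\tag{25}$$
By Lemma 2(c), for large $B$ we have $\mu_-[G]\le\bar P-c$ and $\mu_+[G]\ge\bar P+c$. In particular, (3) is strictly feasible. Mix the two regimes so that the grid power is exactly $\bar P$. Both have $\delta=0$, so (24) gives
$$L(B)\le\lambda\max_\pm\mu_\pm[O].$$

Suppose $\Gamma<\infty$. For $0<\gamma<\Gamma$, take $\varphi=(I-M_f(\gamma))^{-1}\mathbf 1$. By Cramer's rule, its entries are ratios of entire functions of $\gamma$. So $\|\varphi\|_\infty\le c(\Gamma-\gamma)^{-\ell}$ near $\Gamma$, for some integer $\ell$. Taking $\gamma=\Gamma-1/B$ proves the upper bound in (10). If a suitable $\varphi$ exists at $\Gamma$ itself, (25) gives $\ell=0$.

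Suppose $\Gamma=\infty$. No cycle of $f$ in $\mathcal T$ has a positive sum of $E(Z')-P$, since the spectral radius would then tend to infinity. So the level never exceeds $t+(|\mathcal T|+1)\hat E$. For larger $B$ there is no overflow, and $L(B)=0$.

*3) The multiplier.* Let $\beta_B$ be any multiplier of (3). Theorem 2 and (24) give
$$0\le L(B)\le\lambda\mu_\pm[O]+(\beta_B-\lambda)(\mu_\pm[G]-\bar P).$$
Using both signs, we obtain
$$|\beta_B-\lambda|\le ce^{-\gamma B}\tag{26}$$
for some $\gamma>0$. For large $B$, optimal regimes are therefore regimes for $U(\lambda+1)$, and (24) applies to them.

*4) The lower bound.* Suppose $\Gamma<\infty$ and $e^{\Gamma B}L(B)\to0$ along a sequence $B\to\infty$. Let $\mu_B$ be optimal regimes. By (24), each of $\mu_B[\delta]$, $\mu_B[O]$ and $\bar P-\mu_B[G]$ is $o(e^{-\Gamma B})$. Along a subsequence, their $(s,r)$-marginals $\nu_B$ converge to an invariant law $\nu$. This law has power $p$ and uses only rates in $\mathcal R_v$.

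For $r\in\mathcal R_v(s)$, put $y_B(s,r)=\mu_B[e^{\Gamma b};S=s,R=r]$. On vectors indexed by these pairs, define the linear map
$$(\mathcal Ny)(s')=\sum_ry(s',r)-\sum_{s,r}y(s,r)\Pr(s'\mid s,r)\,e^{\Gamma(E(z')-P(z,r))}.$$
Greedy allocation satisfies the identity
$$e^{\Gamma b'}=e^{\Gamma(b-P+E(Z'))}+e^{\Gamma E(Z')}(1-e^{-\Gamma G})-e^{\Gamma B}(e^{\Gamma O}-1).$$
Integrate it over $\{S'=s'\}$ and use stationarity. The last term contributes $o(1)$, because $O\le\hat E$. Rates outside $\mathcal R_v$ also contribute $o(1)$, because their probability is $o(e^{-\Gamma B})$. Therefore
$$\mathcal Ny_B=\omega_B+o(1),\qquad\omega_B(s')=\mu_B\big[e^{\Gamma E(Z')}(1-e^{-\Gamma G});S'=s'\big].$$
Since $G\le P_{\max}$ and $\mu_B[G]\to\bar P>0$, a further subsequence has $\omega_B\to\omega$, where $\omega\ge0$ and $\omega\ne0$.

On the indexed pairs, $y_B-\nu_B\ge0$ and $\mathcal N(y_B-\nu_B)\to\omega-\mathcal N\nu$. The image of the nonnegative orthant under $\mathcal N$ is a finitely generated cone, so it is closed. Hence there is a vector $y\ge\nu$ with $\mathcal Ny=\omega$.

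Put $\bar y(s)=\sum_ry(s,r)$, and define the rule $\pi(r\mid s)=y(s,r)/\bar y(s)$ on $\mathcal Y=\{\bar y>0\}$. The equation $\mathcal Ny=\omega$ shows that $\mathcal Y$ is closed under $\pi$, that $\omega$ is supported in $\mathcal Y$, and that
$$\bar yM_\pi(\Gamma)=\bar y-\omega.$$
By Lemma 1, $\pi$ has a single recurrent class $\mathcal T_0$. Let $M$ be the block of $M_\pi(\Gamma)$ on $\mathcal T_0$. The restriction of $\bar y$ satisfies $\bar yM\le\bar y$, strictly in some coordinate. Indeed, either $\mathcal T_0=\mathcal Y$ and $\omega\ne0$, or some state of $\mathcal Y\setminus\mathcal T_0$ leads into $\mathcal T_0$.

Multiplying by the positive right Perron vector $\varphi$ of $M$ gives $\operatorname{spr}M<1$, so $M\varphi<\varphi$. In each state, choose among the rates used by $\pi$ one that minimizes $\mathbb E[e^{\Gamma(E(Z')-P)}\varphi(S')]$. The resulting deterministic rule $f_0$ keeps $\mathcal T_0$ closed and has $\operatorname{spr}M_{f_0}(\Gamma)<1$.

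Finally, $\nu$ is a mixture of $\lambda$-classes. Since $p$ is not exceptional, these include classes with powers on both sides of $p$. Each meets $\mathcal T_0$, by (I). Since $y\ge\nu$, each uses only rates that $\pi$ uses, so it lies in $\mathcal T_0$. Thus $(f_0,\mathcal T_0)$ is admissible. By continuity its exponent exceeds $\Gamma$, contradicting (9). Hence $\liminf_{B\to\infty}e^{\Gamma B}L(B)>0$. ∎

### G. Proofs of Corollaries 1 and 2

*Corollary 1.* In the second case, combine (26) with Theorems 2(b) and 3(b).

In the first case, the multipliers of $p$ form a compact interval $\mathcal I\subset(0,\infty)$. There are finitely many deterministic rules on $\mathcal S$, so for $\beta$ near $\lambda$ every $\beta$-class is a $\lambda$-class. Hence all prices in a neighborhood of $\mathcal I$ are grid-limited. By (18), the concave functions $J_B(\beta)-\beta\bar P$ converge there to $J_0(\beta)-\beta p$. Their maximizers therefore approach $\mathcal I$.

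For large $B$, these functions also decrease strictly somewhere to the right of $\mathcal I$. By (15), some regime then has $\mu[G]<\bar P$, so Theorem 2(b) applies. Cover $\mathcal I$ by finitely many of the price neighborhoods in Theorem 3(a). Take $\Lambda$ at least as large as all their margins, and large enough for the preceding statements to hold when $B\ge\Lambda$. ∎

*Corollary 2.* We use the standard convexity argument of [2], [3]. For $B=C=0$, value iteration preserves convexity in $q$, since the infimal convolution of convex sequences is convex. So $h$ is convex in $q$, and by Lemma 1, $v$ is its restriction to $\mathcal S$ up to a constant.

Put $W(u)=\mathbb Eh(u+A(Z'),0,Z')$. The function $r\mapsto\lambda P(z,r)+W(q-r)$ is strictly convex, so it has one minimizer or two consecutive ones. The smallest minimizer $f(q,z)$ is the least $r$ for which $r=q$ or
$$\lambda[P(z,r+1)-P(z,r)]\ge W(q-r)-W(q-r-1).$$
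The right side is nondecreasing in $q$, and hence so is $f(q,z)$. ∎
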